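# One Layer Suffices for Multi-task Recurrence, and Depth Removes the Dependence on the Rule Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a Transformer must be to continue an order-$k$ linear recurrence over $\mathbb F_p$ whose rule is hidden in a pool of $K$ candidates. Chen et al. (2026) solve this task exactly from $2k$ values, using two layers, residual width $O(kK)$ and feed-forward width $O(Kkp)$. We prove that a single layer gives the same guarantee with residual width $O(k\log p)$, independent of $K$. For fixed $k$, one layer needs only constant residual width and feed-forward width $O(Kp^{\varepsilon})$. We then show that two layers handle all $p^k$ rules at once with width $2^{\widetilde O(\sqrt k)}\,p\operatorname{polylog}p$, where the earlier construction has width of order $kp^{k+1}$. Finally, we prove lower bounds for one layer with content-independent attention. They determine the optimal exponent of $K$ in a norm-type measure of size, and they separate one layer from deeper models.

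## 1 Introduction

Predicting a sequence often requires working out which rule produced it. Linear recurrences over a finite field give a precise version of this problem, since the rule is hidden but a short context determines the continuation. Chen et al. (2026) use this setting to study Transformers. Their main theorem (Theorem H.1) constructs a two-layer network that checks every candidate rule and then applies the surviving ones. Both of its widths are linear in the number of rules, which can be as large as $p^k$. Their experiments show that single-layer models also generalize, and they leave open how such models work. This raises two questions:

> *Can one layer predict exactly under many latent rules? Must the network grow with the number of rules?*

We answer both in the same architecture, with the same context requirement and logit margin. Our contributions are the following.

- *One layer is enough.* Random linear combinations of the recurrence checks vote on the next value, and the votes of wrong rules cancel. The residual width does not depend on $K$ (Theorem 1).
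- *Depth removes the pool.* One network, with weights independent of the pool, continues every order-$k$ recurrence. Its width is subexponential in $k$ already at two layers (Theorem 2).
- *One layer must pay for the rules.* With content-independent attention, the total contribution of the hidden units to the logits must grow almost linearly in $K$ for suitable pools. It must be $p^{\Omega(k)}$ for the full pool (Theorem 3).

The table compares the constructions. Throughout the paper,
$$m=2k\lceil\log_2p\rceil+1,\qquad \theta=\min\{1,\ \log m/\log p\}.$$

| Construction | Layers | Heads per layer | Residual width | Feed-forward width |
|---|---|---|---|---|
| Chen et al. (2026) | $2$ | $k$ | $O(kK)$ | $O(Kkp)$ |
| Theorem 1(a) | $1$ | $2k$ | $O(m)$ | $O(K^{1+\theta}m^3)$ |
| Theorem 1(b), fixed $k,\varepsilon$ | $1$ | $2k$ | $O(1)$ | $O(Kp^\varepsilon)$ |
| Theorem 2(a), fixed $k$ | $2$ | $2k$ | $m^{O(1)}$ | $p\,m^{O(1)}$ |
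| Theorem 2(b) | $2$ | $d/4$ | $d=(2k)^{O(\sqrt k)}p\,m^{O(1)}$ | $(2k)^{O(\sqrt k)}p\,m^{O(1)}$ |
| Theorem 2(a) | $O(\log 2k)$ | $2k$ | $m^{O(1)}$ | $p\,m^{O(1)}$ |

Section 2 defines the task and the model. Sections 3 and 4 present the constructions, Section 5 the lower bounds, and Section 6 the remaining questions. Related work is in Appendix A, and the proofs are in Appendices B and C.

## 2 Problem and Model Setup

### 2.1 Problem Setup

Fix a prime $p$, an order $k\ge1$ and a pool $\mathcal A\subseteq\mathbb F_p^k$ of $K\ge1$ rules. A trajectory is *legal* if, for some $a\in\mathcal A$,
$$q_t=\sum_{i=1}^k a_iq_{t-i}\pmod p\qquad(t>k).$$
The initial values are arbitrary, and the network is not told $a$. Fix a maximum length $N\ge2k$. A network *solves* $\mathcal A$ if its logits satisfy
$$\lambda_{q_{n+1}}(q_{1:n})-\lambda_v(q_{1:n})\ge\tfrac12\qquad(v\ne q_{n+1})$$
on every legal prefix with $2k\le n\le N$. This is the guarantee of Chen et al. (2026).

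### 2.2 Model Setup

**Architecture.** We use the model of Chen et al. (2026, Appendix H). It has $L$ layers, $H$ heads per layer, residual width $d$ and even head dimension $d_h=d/H$. A learned table embeds each token in $\mathbb R^d$, and there is no additive positional encoding or normalization. A head assigns to each position $s\le t$ the score
$$\langle R_tW_Qh_t,\ R_sW_Kh_s\rangle/\sqrt{d_h}.$$
The rotary (RoPE) matrix $R_t$ turns coordinate pair $j=0,\dots,d_h/2-1$ through the angle $t\cdot10000^{-2j/d_h}$. The head returns the softmax average $o_t$ of the vectors $W_Vh_s$. A layer performs the updates
$$\widetilde h_t=h_t+W_O\operatorname{concat}(o_{t,1},\dots,o_{t,H}),\qquad h_t\leftarrow\widetilde h_t+W_2\operatorname{ReLU}(W_1\widetilde h_t+b_1)+b_2 .$$
Each feed-forward network (FFN) has at most $d_{\rm ff}$ hidden units. The logits are $W_{\rm out}h_n$.

**Positional attention.** We call attention *positional* if its weights do not depend on the tokens. The construction of Chen et al. is of this kind.

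**Conventions.** Field elements are identified with $0,\dots,p-1$. Implicit constants are absolute unless stated otherwise. None of our dimensions depends on $N$.

## 3 Expressiveness of One-Layer Transformers

**Theorem 1 (One-layer construction).** *For all $p,k,\mathcal A$ and $N\ge2k$, the pool $\mathcal A$ is solved by Transformers with $L=1$, $H=2k$, positional attention, and each of the following sizes.*

*(a) For any integer $c\ge0$,*
$$d=O(m),\qquad d_{\rm ff}=O\big(K(1+Kp^{-c})\,m^{c+2}\big).$$
*In particular, $d_{\rm ff}=O(K^{1+\theta}m^3)$ is achievable.*

*(b) For any integer $\ell\ge1$, by an explicit construction,*
$$d=O(k\ell),\qquad d_{\rm ff}\le4K\,(2k\ell p^{1/\ell}+1)^{k+1}.$$

*All parameters are finite, and the statement also holds with GELU in place of ReLU.*

The second claim in (a) follows by taking the better of $c=0$ and $c=\lceil\log_pK\rceil$. Its exponent of $K$ tends to one whenever $p\to\infty$ and $k=p^{o(1)}$.

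**At fixed order, depth and both widths improve together.** Take $\ell=\lceil(k+1)/\varepsilon\rceil$ in (b). The depth falls from two to one, the residual width from $O(K)$ to $O(1)$, and the FFN width from $O(Kp)$ to $O(Kp^\varepsilon)$. The total number of heads is still $2k$. The number of entries in all weight matrices falls from order $K^2p$ to $O(Kp^\varepsilon+p)$. When $k$ grows and $p$ is small, the gain in depth has a price: our FFN width is then quadratic in $K$.

**Voting replaces rule screening.** Add a random combination of a rule's checks to that rule's prediction. If the rule fits the context, the result is the correct next value. Otherwise it is uniform on $\mathbb F_p$. Summing many such votes therefore isolates the answer. With $c=0$, the network never tests whether any rule fits. The parameter $c$ adds a gate that silences most wrong votes.

**The gain in depth does not come from the embedding.** We embed each token by its digits, whereas Chen et al. embed it as a scalar. With their embedding, the same proof gives $L=1$, $d=O(k+\log p)$ and $d_{\rm ff}=O(K^2k^2p\log p)$.

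## 4 Depth Removes the Dependence on the Pool

A network that solves $\mathbb F_p^k$ solves every pool.

**Theorem 2 (All rules at once).** *For all $p,k$, $N\ge2k$ and $L\ge2$, the pool $\mathbb F_p^k$ is solved by $L$-layer Transformers with each of the following sizes.*

*(a) With positional attention and $H=2k$,*
$$d=m^{O(1)},\qquad d_{\rm ff}=(2k)^{O(k^{1/(L-1)})}\,p\,m^{O(1)}.$$

*(b) With content-dependent attention and $d_h=4$,*
$$d,\ d_{\rm ff}\le(2k)^{O(k^{1/(2L-2)})}\,p\,m^{O(1)}.$$

*All parameters are finite, and the statement also holds with GELU.*

**Two layers already avoid enumeration.** For fixed $k$, part (a) handles all $p^k$ rules with FFN width $p\operatorname{polylog}p$. Up to logarithms, this is what the earlier construction spends on one rule. For fixed $p$, part (b) lowers the worst-case width of two layers from $2^{\Theta(k)}$ to $2^{O(\sqrt k\log k)}$, using correspondingly many heads.

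**The next value minimizes a rank.** Appending the correct value leaves the rank of the context's Hankel matrix unchanged, while appending any other value raises it by one. The network detects this gap by letting random determinants vote. In part (b), attention heads evaluate lookup tables, so each additional layer performs two rounds of matrix multiplication.

## 5 Limits of a Single Layer

In a one-layer ReLU model, write $\lambda_v=\sum_{j=0}^{d_{\rm ff}}\lambda_{v,j}$. For $j\ge1$, the term $\lambda_{v,j}$ is the contribution of hidden unit $j$, and $\lambda_{v,0}=(W_{\rm out}(\widetilde h_n+b_2))_v$. Define the *logit mass*
$$\mathcal W=\sum_{j=0}^{d_{\rm ff}}\max_{x,v}|\lambda_{v,j}(x)|,$$
where $x$ ranges over legal prefixes of length $2k$. Thus $\mathcal W\le(d_{\rm ff}+1)B$ if no single term exceeds $B$ in absolute value.

**Theorem 3 (Cost of one layer).** *Every pool is solved by a one-layer ReLU Transformer with positional attention and $\mathcal W=O(Km^2p)$. Conversely, let $k\ge300$. The following bounds hold for all such Transformers, whatever their embedding, widths and number of heads.*

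*(a) Solving $\mathbb F_p^k$ requires $\mathcal W\ge\frac18\,p^{2\lfloor k/50\rfloor-1}$.*

*(b) There is an absolute constant $\kappa>0$ such that, for every $K\le p^{\kappa\sqrt k}$, some pool of $K$ rules requires*
$$\mathcal W=\Omega\!\left(\frac{K}{kp^2\log(kK)}\right).$$

**The exponent of $K$ is optimal.** In the range of (b), the optimal logit mass for the hardest pool is $K$, up to factors polynomial in $k$ and $p$.

**Depth gives a superpolynomial saving.** Define the *size* of a network as the maximum of $d$, $d_{\rm ff}$ and the magnitudes of all weights outside $W_Q,W_K$. For one layer, $\mathcal W$ is at most polynomial in the size. The networks of Theorem 2(a) have size polynomial in their stated width bound. Hence, for the full pool and positional attention, one layer needs size $p^{\Omega(k)}$. For fixed $p$, three layers need only $2^{O(\sqrt k\log k)}$. For $p\ge k^k$, two layers need only $p^{O(1)}$.

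## 6 Conclusion

One layer can continue a recurrence drawn from any pool, with a residual width that does not grow with the pool. Additional layers allow the network to discard the list of rules altogether. With positional attention and polynomially bounded weights, one layer cannot do so efficiently.

These are asymptotic statements about representation, and they do not show that training finds such solutions. Theorem 3 also leaves two cases open: content-dependent attention, and width lower bounds with unrestricted weights. In particular, we do not know whether the quadratic dependence on $K$ in Theorem 1(a) is necessary for small $p$.

## A Related Work

**Transformers on recurrences.** The closest result, and the best previous construction we know for this task, is Theorem H.1 of Chen et al. (2026). We reuse their offset heads, tent function, quadratic readout and GELU rescaling. Tao et al. (2025) study congruential generators experimentally. Cole et al. (2025) prove a depth separation for linear attention on real linear dynamics. Liu et al. (2023) simulate automata in logarithmic depth. Our task has a latent rule over a finite field and requires exact prediction from $2k$ values.

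**Threshold circuits and sampling.** Compressing checks by random linear combinations goes back to Razborov (1987), and sampling Fourier characters to Bruck and Smolensky (1992). Chattopadhyay et al. (2021) exploit the small spectral norm of unions of subspaces. Merging several integer equalities into one is standard; see Hansen and Podolskii (2010). Theorem 1 combines these ideas into a gated vote that fits in one hidden layer.

**Parallel linear algebra.** Recurrences are classically recovered by the sequential algorithm of Massey (1969). Theorem 2 uses instead randomized rank tests (Borodin et al., 1982), matrix-product formulas for determinants (Berkowitz, 1984; Mahajan and Vinay, 1997), and inclusion–exclusion in the style of Ryser (1963). Its grouping of factors is the usual one in depth reduction (see Gupta et al., 2016). Polynomial size at logarithmic depth is to be expected from this literature. Our contribution is the bound at two layers and at each fixed depth.

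**Lower bounds for shallow models.** Hsu (2026) gives lower bounds for one-layer Transformers computing parity, and Huang and Li (2025) for ReLU networks computing modular addition. Neither concerns the number of latent rules. Theorem 3 follows the correlation method of Hajnal et al. (1993), applied to a distribution of recurrences designed for this purpose.

## B Proofs of the Constructions

We first build ideal networks with margin at least one, in which attention is replaced by its limit as the scores are scaled up. Appendix B.7 returns to finite softmax. Each sublayer writes into reserved coordinates that start at zero, and one coordinate always equals $1$.

### B.1 Continuation and Hankel rank

The *window* is $x=(x_0,\dots,x_{2k-1})=(q_{n-2k+1},\dots,q_n)$, and the target is $y=q_{n+1}$. A rule $a\in\mathbb F_p^k$ has $k$ *checks* and one *prediction*, which are the linear forms
$$x_{k+j}-\sum_{i=1}^k a_ix_{k+j-i}\quad(0\le j<k),\qquad u_a(x)=\sum_{i=1}^k a_ix_{2k-i}.$$
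The rule *fits* $x$ if all its checks vanish. Put
$$M=(x_{i+j})_{0\le i,j<k},\qquad \mathbf r=(x_k,\dots,x_{2k-1})^{\mathsf T},\qquad M_v=\begin{pmatrix}M&\mathbf r\\ \mathbf r^{\mathsf T}&v\end{pmatrix}.$$

**Lemma B.1 (Continuation).** *For a legal window, every fitting rule $a\in\mathbb F_p^k$ has $u_a(x)=y$. Moreover, $\operatorname{rank}M_v=\operatorname{rank}M+\mathbf 1[v\ne y]$.*

*Proof.* Write $\alpha=(a_k,\dots,a_1)^{\mathsf T}$. The rule fits exactly when $M\alpha=\mathbf r$, and $u_a=\alpha^{\mathsf T}\mathbf r$. Let $\alpha_*$ correspond to the generating rule. Since $M$ is symmetric,
$$\alpha^{\mathsf T}\mathbf r=\alpha^{\mathsf T}M\alpha_*=\mathbf r^{\mathsf T}\alpha_*=y.$$
Row and column operations with coefficients $\alpha_*$ reduce $M_v$ to $\operatorname{diag}(M,v-y)$. ∎

The first assertion is classical, and also appears in Chen et al. (2026).

### B.2 Retrieving the window

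Choose integers $b\ge2$ and $\ell\ge1$ with $b^\ell\ge p$. Embed each token by its $\ell$ base-$b$ digits and the constant $1$.

For $0\le i<2k$, use a head whose query and key lie in the first RoPE pair and depend only on the constant. Taking the key proportional to $(1,0)$ and the query proportional to $(\cos i,-\sin i)$ gives the score $\beta\cos(t-s-i)$. The value of the head is the digit vector.

Let $\beta\to\infty$. For integers $j,j'$, we have $\cos j=\cos j'$ only if $j=\pm j'$. If $t>i$, the head therefore copies the token at position $t-i$. If $t\le i$, the integers $t-s-i$ are distinct and negative, so the head still copies a single token.

Thus every position holds the digits of some element of $\mathbb F_p^{2k}$. Position $n\ge2k$ holds the true window, and position $1$ holds a constant window. This uses $O(k\ell)$ coordinates. Rounding $d$ up to a multiple of $4k$ gives an even head dimension of at least $\max\{2,\ell\}$.

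### B.3 Feed-forward circuits

The tent
$$\tau(u)=\operatorname{ReLU}(u+1)-2\operatorname{ReLU}(u)+\operatorname{ReLU}(u-1)$$
takes values in $[0,1]$ and equals $\mathbf 1[u=0]$ on the integers.

Let $x_{i,j}$ be digit $j$ of $x_i$, and set $\mu=2k\ell(b-1)+1$. An affine form $f=f_*+\sum_if_ix_i$ over $\mathbb F_p$ has the integer *lift*
$$\widetilde f=f_*+\sum_{i,j}(f_ib^j\bmod p)\,x_{i,j}.$$
The lift is affine in the digits, lies in $[0,\mu p)$, and is congruent to $f$. For binary digits we take $\ell=\lceil\log_2p\rceil$, so that $\mu=m$.

**Lemma B.2 (Gated modular arithmetic).** *Let $f,f_1,\dots,f_c$ be affine forms over $\mathbb F_p$. Let $I\subseteq\{0,\dots,p-1\}$ be an interval, and let $\psi$ be a real affine map, possibly vector-valued. One hidden layer with $4\mu^{c+1}$ units computes*
$$\mathbf 1[f_1(x)=\dots=f_c(x)=0,\ f(x)\in I]\;\psi(f(x)).$$

*Proof.* Put $T=\widetilde f+\sum_{j=1}^c(\mu p)^j\widetilde f_j$. The lifts are the base-$\mu p$ digits of $T$. Hence the event holds exactly when $T\in T_0+I$ for one of the $\mu^{c+1}$ numbers
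$$T_0=p\sum_{j=0}^c(\mu p)^je_j,\qquad e_j\in\{0,\dots,\mu-1\}.$$
These intervals are disjoint, and on each of them $f(x)=T-T_0$.

For one such interval $[T_1,T_2]$, take the continuous function that equals $\psi(T-T_0)$ there, vanishes outside $(T_1-1,T_2+1)$, and is affine on the two remaining pieces. It has at most four breakpoints, so it is a combination of four ReLUs of $T$. Sum these functions over the intervals. ∎

Define the square wave $\operatorname{sq}$ on $\mathbb F_p$ to be $1$ on $[0,\lfloor p/2\rfloor)$, $-1$ on $[\lceil p/2\rceil,p)$, and $0$ elsewhere.

**Lemma B.3 (Output code).** *Let $D=\lceil36\ln p\rceil$. There are $\gamma_i\ne0$ and $\delta_i$ in $\mathbb F_p$ such that $\phi(v)=(\operatorname{sq}(\gamma_iv+\delta_i))_{i=1}^D$ satisfies*
$$\sum_v\phi(v)=0,\qquad \frac1D\langle\phi(y),\phi(y)-\phi(v)\rangle\ge\frac13\quad(v\ne y).$$

*Proof.* The first property holds because $\gamma_i\ne0$ and $\operatorname{sq}$ sums to zero. Choose the pairs $(\gamma_i,\delta_i)$ independently and uniformly. For $v\ne y$, the pair $(\gamma_iy+\delta_i,\gamma_iv+\delta_i)$ is uniform among pairs of distinct elements. Therefore $\mathbb E\,\phi_i(y)^2\ge2/3$ and $\mathbb E\,\phi_i(y)\phi_i(v)\le0$.

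The terms $\phi_i(y)(\phi_i(y)-\phi_i(v))$ lie in $[0,2]$. By Hoeffding's inequality, their average is below $1/3$ with probability at most $e^{-D/18}\le p^{-2}$. There are fewer than $p^2$ pairs $(y,v)$. ∎

### B.4 Construction of the single layer

**Random votes (Theorem 1(a)).** Use binary digits, and put $\rho=1+Kp^{-c}$ and $R=\lceil600m\rho\rceil$. For each $a\in\mathcal A$, create $R$ independent votes as follows. Draw $f_0,\dots,f_c$ independently and uniformly from the span of the checks of $a$, and draw $i$ uniformly from $\{1,\dots,D\}$. The vote adds
$$\mathbf 1[f_1(x)=\dots=f_c(x)=0]\ \phi_i\big(u_a(x)+f_0(x)\big)$$
to coordinate $i$ of a vector $Y\in\mathbb R^D$. Two applications of Lemma B.2 implement one vote with $8m^{c+1}$ units. The readout is
$$\lambda_v=\frac6R\langle Y,\phi(v)\rangle .$$
Hence $d=O(m)$ and $d_{\rm ff}\le8KRm^{c+1}$, as claimed.

**Correctness.** Fix a legal window and $v\ne y$, and consider the contribution of one vote to $\langle Y,\phi(y)-\phi(v)\rangle$.

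- If its rule fits, the contribution is $\phi_i(y)(\phi_i(y)-\phi_i(v))$ by Lemma B.1. It lies in $[0,2]$ and has mean at least $1/3$.
- If its rule does not fit, then $f_0(x),\dots,f_c(x)$ are independent and uniform. The contribution has mean zero, absolute value at most $2$, and second moment at most $4p^{-c}$.

Discard the nonnegative contributions of all fitting rules except the generating one. The remaining sum has mean at least $R/3$ and variance at most $4R\rho$. Each summand is within $2$ of its mean. By Bernstein's inequality, the sum is below $R/6$ with probability at most
$$\exp\!\left(-\frac{(R/6)^2}{8R\rho+2R/9}\right)\le\exp\!\left(-\frac{R}{296\rho}\right)\le e^{-2m}<p^{-(2k+1)}.$$
There are at most $p^{2k+1}$ pairs $(x,v)$. Some fixed choice of votes therefore has margin at least one on every legal window.

Taking instead $\ell=1$, $b=p$ and $c=0$ gives the bound for the scalar embedding stated in Section 3.

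**Logit mass.** With binary digits and $c=0$, every activation is at most $mp$. This also holds under finite softmax, because the retrieved digits stay in $[0,1]$. Each unit writes to one coordinate of $Y$ with coefficient $\pm1$, and $\lambda_{v,0}=0$. Thus
$$\mathcal W\le8KRm\cdot mp\cdot\frac6R=48Km^2p,$$
which is the upper bound in Theorem 3.

**Explicit construction (Theorem 1(b)).** Take $b=\lceil p^{1/\ell}\rceil$, so that $\mu\le2k\ell p^{1/\ell}+1$. For each rule, apply Lemma B.2 with its $k$ checks as the gate, $f=u_a$, $I=\{0,\dots,p-1\}$ and $\psi(u)=(1,u)$. By Lemma B.1, the outputs sum to $(C,Cy)$, where $C\ge1$ counts the fitting rules in the pool. The linear readout $\lambda_v=2v(Cy)-v^2C$ gives $\lambda_y-\lambda_v=C(y-v)^2$. This uses at most $4K\mu^{k+1}$ units and two output coordinates.

### B.5 Construction for all rules

**Lemma B.4 (Determinant votes).** *There are $R=O(k^2m)$ pairs of matrices $U_j\in\mathbb F_p^{r_j\times(k+1)}$ and $V_j\in\mathbb F_p^{(k+1)\times r_j}$, with $1\le r_j\le k+1$, such that*
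$$Y=\sum_{j=1}^R\sum_{v\in\mathbb F_p}\mathbf 1[\det(U_jM_vV_j)=0]\,\phi(v),\qquad \lambda_v=\frac{96(k+1)}{DR}\langle Y,\phi(v)\rangle$$
*has margin at least one on every legal window.*

*Proof.* Draw $r$ uniformly from $\{1,\dots,k+1\}$, and then draw $U,V$ uniformly. Suppose $M_v$ has rank $n'$. The rows of $UM_v$ are independent uniform vectors in its row space. If they are linearly independent, then $UM_vV$ is uniform. So $\det(UM_vV)\ne0$ has probability $0$ for $r>n'$, and probability
$$\prod_{i=0}^{r-1}(1-p^{i-n'})\prod_{i=1}^r(1-p^{-i})$$
for $r\le n'$. This is nondecreasing in $n'$. It exceeds $1/16$ at $n'=r$, since $\prod_{i\ge1}(1-2^{-i})>1/4$.

By Lemma B.1, the probability that the determinant vanishes is the same for all $v\ne y$. For $v=y$ it is larger by some $\pi\ge1/(16(k+1))$. Since $\sum_v\phi(v)=0$, one summand $Y_j$ of $Y$ has mean $\pi\phi(y)$.

The matrix $M_v$ depends on $v$ through a rank-one term, so the determinant is affine in $v$. It has no root, one root or $p$ roots. Hence $Y_j$ is zero or a single codeword. For $v\ne y$, the variable $D^{-1}\langle Y_j,\phi(y)-\phi(v)\rangle$ thus lies in $[-2,2]$ and has mean at least $1/(48(k+1))$.

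By Hoeffding's inequality, the average of $R$ independent copies is below $1/(96(k+1))$ with probability $\exp(-\Omega(R/k^2))$. A union bound over the pairs $(x,v)$ finishes the proof. ∎

Write $\det(U_jM_vV_j)=A_jv+B_j$. Both coefficients are linear combinations of the determinants at $v=0$ and $v=1$. We compute these using the following result (Berkowitz, 1984; Mahajan and Vinay, 1997).

*There is an absolute integer constant $C_0$ such that, over any commutative ring, the $r\times r$ determinant is an entry of a product of at most $C_0r$ square matrices of dimension at most $C_0r^2$. Their entries are affine functions, with integer coefficients, of the original entries.*

**Multiplication rounds.** Use binary digits, and suppose that $\Delta\ge1$ rounds are available. Put
$$w=C_0(k+1)^2,\qquad F=\big\lceil(C_0(k+1))^{1/\Delta}\big\rceil,\qquad Q=m+2(2w)^F .$$
Each of the $2R$ determinants is given by a list of matrices. We represent every matrix entry by a congruent integer in $[0,Qp)$ that is an affine function of the residual coordinates. Initially the entries are affine forms in $x$, and we use their lifts.

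A round splits each list into consecutive groups of $F$ matrices, with a possibly shorter last group, and multiplies out each group. After at most $\Delta$ rounds, one matrix remains in each list. Since $F\ge2$, only $O(\log 2k)$ rounds are ever needed. Unused sublayers have zero weights.

For nonnegative integers $z_1,\dots,z_g$, inclusion–exclusion gives
$$z_1\cdots z_g=\sum_{S\subseteq\{1,\dots,g\}}(-1)^{g-|S|}\binom{z_S}{g},\qquad z_S=\sum_{i\in S}z_i .$$
Indeed, both sides count the $g$-element subsets that meet each of $g$ disjoint sets of sizes $z_1,\dots,z_g$. The identity holds over $\mathbb Z$, so it is valid modulo every $p$.

An entry of a group product is a sum of at most $w^F$ products of at most $F$ entries. Therefore any $\mathbb F_p$-linear combination of two such entries is congruent to a sum of at most $2(2w)^F$ terms $\psi(z)$. Here $z\in[0,FQp)$ is an integer affine in the residual coordinates, and $\psi$ is a table with values in $\{0,\dots,p-1\}$. This sum again lies in $[0,Qp)$. Each term is a combination of equality tests:
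$$\psi(z)=\sum_{0\le z'<FQp}\psi(z')\,\mathbf 1[z=z'].$$

In the last round, we produce in this way representatives $\widetilde B_j$ of $B_j$ and $\widetilde A_{j,i}$ of $2^iA_j$, for $0\le i<\ell$. Every round has $m^{O(1)}$ outputs, so it needs at most
$$m^{O(1)}FQ^2p=(2k)^{O(k^{1/\Delta})}p\,m^{O(1)}\tag{1}$$
equality tests. Storing the outputs of all rounds takes $m^{O(1)}$ coordinates.

**The final FFN.** If $v$ has bits $v_i$, the integer $\widetilde B_j+\sum_iv_i\widetilde A_{j,i}$ is congruent to $A_jv+B_j$ and lies in $[0,(\ell+1)Qp)$. Divisibility by $p$ is then a sum of $(\ell+1)Q$ equality tests. So $Y$ is computed with $Rp(\ell+1)Q$ tests, which is within the bound (1).

**Completion of Theorem 2(a).** Use the first $L-1$ FFNs as the rounds and the last FFN to compute $Y$. Each equality test is one tent. The width is given by (1) with $\Delta=L-1$. All weights outside $W_Q,W_K$ are polynomially bounded in that quantity.

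### B.6 Attention heads as equality tests

For Theorem 2(b), take $d_h=4$, so the RoPE frequencies are $1$ and $1/100$. In the first layer, retrieve each bit of the window with its own head. We show that every later attention sublayer can perform a round.

**Flags.** The first FFN also computes $\mathbf 1[x=(v,\dots,v)]$ for each $v$. This takes one unit, $\operatorname{ReLU}(1-\operatorname{dist})$, where the Hamming distance between the bit strings is affine in the bits of $x$. Let $\iota_t\in\{0,1\}$ be the sum of these indicators at position $t$, and call $t$ *flagged* if $\iota_t=1$. By Appendix B.2, position $1$ is flagged. Assume for now that position $n$ is not.

**Equality heads.** The cosine of a rational number is nonzero. Choose $C$ such that $C|\cos(j/100)|\ge3$ for $0\le j<N$. Let $z$ be an integer that is affine in the residual coordinates at position $n$. A head with query $2\beta(1,0,Cz,0)$, key $(1,0,\iota_s,0)$ and value $\iota_s$ has scores
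$$\beta\Big[\cos(n-s)+Cz\,\iota_s\cos\frac{n-s}{100}\Big].$$

Among unflagged positions, the largest value of the bracket is $1$, attained at $s=n$. At a flagged position the bracket is below $1$ if $z=0$. If $z\ne0$, it is at least $2$ or at most $-2$, according to the sign of $z\cos((n-s)/100)$. Thus, as $\beta\to\infty$, the head outputs $1$ if this sign is positive for some flagged $s$, and $0$ otherwise.

Let $\sigma\in\{1,2\}$ be the number of distinct signs of $\cos((n-s)/100)$ over flagged $s\le n$. The heads for $z$ and $-z$ sum to $\sigma\,\mathbf 1[z\ne0]$. The pair with $z=1$ gives $\sigma$ itself. Subtracting gives $\sigma\,\mathbf 1[z=0]$. Applying this to the differences $z-z'$ and combining the results with $W_O$, the sublayer writes $\sigma$ together with $\sigma$ times each output of a round.

**Removing the common factor.** A later FFN needs tests $\mathbf 1[z=z']$, where $z$ is affine in the outputs of that round. The number $\sigma(2z+1)$ is linear in the stored values, and
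$$\mathbf 1[z=z']=\sum_{\sigma'=1}^2\tau\big(\sigma(2z+1)-\sigma'(2z'+1)\big).$$
So the factor is removed at the cost of doubling the number of tents.

**Constant windows.** If position $n$ is flagged, then $x=(v,\dots,v)$. The rule $(1,0,\dots,0)$ fits, so $y=v$ by Lemma B.1. Let the first FFN add $\Gamma\sum_v\mathbf 1[x=(v,\dots,v)]\phi(v)$ to $Y$. The last FFN is a fixed combination of tents, so its output is bounded uniformly over all real inputs. By Lemma B.3, a large $\Gamma$ gives margin at least one on constant windows, whatever the intermediate layers compute. The added term vanishes on all other windows.

**Completion of Theorem 2(b).** The FFNs of layers $1,\dots,L-1$ and the attention sublayers of layers $2,\dots,L$ provide $\Delta=2L-2$ alternating rounds. The last FFN computes $Y$. By (1), the numbers of heads, hidden units and residual coordinates satisfy the stated bound. Adding unused heads and coordinates makes $d=4H$.

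### B.7 Finite softmax and GELU

Fix a legal prefix and let the common scale $\beta$ tend to infinity. The first attention layer converges at every position to the copies in Appendix B.2, and all FFNs are continuous. This gives convergence to the ideal logits in Theorems 1 and 2(a).

In Theorem 2(b), the flags converge at every position. Suppose $\iota_n=0$, and argue by induction over the layers. If the state at position $n$ converges, so do the scores divided by $\beta$. In the limit, the best flagged and best unflagged scores differ. Attention therefore concentrates on the winning class, and each head converges to its ideal output. If $\iota_n=1$, the uniform bound on the last FFN holds for every $\beta$, so the limit inferior of the margin is at least one.

There are finitely many prefixes of length at most $N$. One finite $\beta$ thus gives margin at least $3/4$ on all of them.

Finally, $\operatorname{GELU}(\gamma u)/\gamma$ converges uniformly to $\operatorname{ReLU}(u)$ as $\gamma\to\infty$. Replace $(W_1,b_1,W_2)$ by $(\gamma W_1,\gamma b_1,W_2/\gamma)$ and use GELU. With $\beta$ fixed, the logits converge to those of the ReLU network, so a finite $\gamma$ keeps margin $1/2$. This completes the proofs of Theorems 1 and 2. ∎

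## C Proof of the Lower Bounds

Let $\chi(u)=e^{2\pi\mathrm iu/p}$. A *product function* is $G(x)=\prod_{i=0}^{2k-1}g_i(x_i)$, where each $g_i:\mathbb F_p\to\mathbb C$ has modulus one. We write $[X^j]$ for the coefficient of $X^j$.

### C.1 From correlation to logit mass

**Lemma C.1 (Correlation bound).** *Suppose a distribution on legal prefixes of length $2k$ satisfies $|\mathbb E\,G(x)\chi(wy)|\le\epsilon$ for all product functions $G$ and all $w\in\mathbb F_p\setminus\{0\}$. Then every one-layer ReLU solution with positional attention has $\mathcal W\ge1/(8p\epsilon)$.*

*Proof.* With positional attention, $\lambda_{v,0}$ and every preactivation have the form $\Psi(x)=\sum_i\Psi_i(x_i)$. If $\Psi\le B$ on legal prefixes, with $B>0$, then on these prefixes
$$\operatorname{ReLU}(\Psi)=B\,\tau(\Psi/B-1)=B\int_{\mathbb R}e^{\mathrm it(\Psi/B-1)}\,\frac{1-\cos t}{\pi t^2}\,dt .$$
The kernel is a probability density, and each exponential is a product function. Hence $|\mathbb E\operatorname{ReLU}(\Psi)\chi(wy)|\le B\epsilon$.

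Apply this to every unit that is not identically zero on legal prefixes, and to both terms of $\lambda_{v,0}=\operatorname{ReLU}(\lambda_{v,0})-\operatorname{ReLU}(-\lambda_{v,0})$. We obtain $|\mathbb E\,\lambda_v\chi(wy)|\le2\mathcal W\epsilon$. The margin condition now gives
$$\frac14\le\mathbb E\Big[\lambda_y-\frac1p\sum_v\lambda_v\Big]=\frac1p\sum_v\sum_{w\ne0}\chi(-wv)\,\mathbb E\,\lambda_v\chi(wy)\le2p\mathcal W\epsilon .\qquad∎$$

### C.2 A distribution of hard rules

Put $s=\lfloor k/50\rfloor\ge6$, $r=5s$ and $I=\{k-21s+1,\dots,k-s\}$, so that $|I|=4r$. Draw two independent polynomials over $\mathbb F_p$:

- $\xi$ is uniform among irreducible polynomials of degree $r$ with constant term $1$;
- $\eta=\sum_{i\in I}\eta_iX^i$ has independent uniform coefficients.

There are at least $p^r/(2r)$ choices of $\xi$, by the standard count of monic irreducible polynomials (Shoup, 2009, Chapter 19).

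Let $P=1-\sum_{i=1}^ka_iX^i$ be the inverse of $\xi+\eta$ modulo $X^{k+1}$. This defines a random rule $a$. Define $\zeta=\sum_{j=1}^s\zeta_jX^{k+j}$ by
$$1/P\equiv\xi+\eta+\zeta\pmod{X^{k+s+1}},$$
and identify $\zeta$ with its coefficient vector.

**Lemma C.2 (The tail is nearly independent).** *For all complex functions $G_1,G_2$ bounded by one and all nonzero $w\in\mathbb F_p^s$,*
$$\big|\mathbb E\,G_1(\xi)G_2(\eta)\chi(\langle w,\zeta\rangle)\big|\le p^{-2s}.$$
*Consequently, for every $z\in\mathbb F_p^s$,*
$$\big|\mathbb E\,G_1(\xi)G_2(\eta)\big(\mathbf 1[\zeta=z]-p^{-s}\big)\big|\le p^{-2s}.\tag{2}$$

*Proof.* Since $2\min I>k+s$, we have $(\eta+\zeta)^2\equiv0$ modulo $X^{k+s+1}$. It follows that $\xi^2P\equiv\xi-\eta-\zeta$ modulo $X^{k+s+1}$.

Let $J$ be the remainder of $\xi^2\sum_jw_jX^{s-j}$ modulo $X^s$. It is nonzero and has degree less than $s$. Define the linear functional
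$$\Lambda(f)=[X^{k+s}]\,\big(fJ/\xi^2\big).$$
Then $\Lambda(X^{k+j})=w_j$ for $1\le j\le s$. Also $\Lambda(\xi^2P)=0$, because $\deg(PJ)<k+s$. Therefore
$$\langle w,\zeta\rangle=\Lambda(\xi)-\sum_{i\in I}\eta_i\,[X^{k+s-i}]\big(J/\xi^2\big).$$

We claim that distinct $\xi$ give distinct linear forms in $\eta$. Otherwise two series $J/\xi^2$ and $J'/\xi'^2$, with $\xi\ne\xi'$, agree in $4r$ consecutive coefficients. Their difference has a numerator of degree less than $4r$ and the denominator $(\xi\xi')^2$, which has degree $4r$ and constant term one. Its coefficients thus satisfy an order-$4r$ recurrence that can be run in both directions, so they all vanish. Hence $J\xi'^2=J'\xi^2$. Since $\xi$ is irreducible and $\deg J<r$, this forces $\xi=\xi'$, a contradiction.

Averaging over $\eta$ therefore selects a different Fourier coefficient of $G_2$ for each $\xi$. By Cauchy–Schwarz and Parseval, the expectation has modulus at most $(2r/p^r)^{1/2}$. This is at most $p^{-2s}$, because $10s\le2^s$. To obtain (2), expand $\mathbf 1[\zeta=z]=p^{-s}\sum_w\chi(\langle w,\zeta-z\rangle)$. ∎

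**Trajectories.** For $U=\sum_{j=1}^su_jX^{k-j}$, the coefficients $x_t=[X^t](U/P)$ form a trajectory with rule $a$, since $\deg U<k$. The target is
$$y=x_{2k}=\sum_{j=1}^s u_j\zeta_j .$$
The products $U\xi$, $U\eta$ and $U\zeta$ are supported in degrees
$$[k-s,\ k+5s-1],\qquad[2k-22s+1,\ 2k-s-1],\qquad[2k-s+1,\ 2k+s-1],$$
respectively. These ranges are disjoint, and higher terms of $1/P$ affect only degrees above $2k$. Consequently, every product function satisfies
$$G(x)\chi(y)=G_1(u,\xi)\,G_2(u,\eta)\,\Phi_\zeta(u),\tag{3}$$
where $|G_1|=|G_2|=1$ and
$$\Phi_z(u)=\chi(\langle u,z\rangle)\prod_{\delta=1}^{s-1}g_{2k-\delta}\Big(\sum_{j-i=\delta}u_jz_i\Big).$$

**Completion of Theorem 3(a).** Take $U=X^{k-1}$. Then $y=\zeta_1$, and $G(x)$ is a function of $\xi$ times a function of $\eta$. Lemmas C.2 and C.1 give $\mathcal W\ge p^{2s-1}/8$. ∎

### C.3 Pools of prescribed size

There is a set $S\subseteq\{1,\dots,s\}$ of size $\Omega(\sqrt s)$ whose positive differences are all distinct (Erdős and Turán, 1941). Let $u$ be uniform in $\mathbb F_p^S$, extended by zeros, and put
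$$\operatorname{corr}_G(a)=\big|\mathbb E_u\,G(x)\chi(y)\big|.$$
Let $\mathcal E$ be the event that $\zeta$ is supported on $S$.

**Lemma C.3 (Few rules correlate).** *We have $\Pr(\mathcal E)>0$, and $\mathbb E[\operatorname{corr}_G(a)^2\mid\mathcal E]\le4p^{-|S|}$ for every product function $G$.*

*Proof.* For $u,z\in\mathbb F_p^S$, each inner sum in $\Phi_z$ has at most one term $u_jz_i$, and this term has $i<j$. Up to a constant of modulus one,
$$\Phi_z(u)=\prod_{j\in S}\chi(u_jz_j)\,\psi_j\big(u_j;(z_i)_{i<j}\big),\qquad|\psi_j|=1.$$
Suppose $z\ne z'$ first differ at index $j$. Their factors $\psi_j$ coincide, so averaging $\Phi_z\overline{\Phi_{z'}}$ over $u_j$ gives zero. The functions $\Phi_z$, for $z\in\mathbb F_p^S$, are therefore orthonormal.

Put $\nu_z(\xi,\eta)=\mathbb E_u[G_1G_2\Phi_z]$. Bessel's inequality gives $\sum_z|\nu_z|^2\le1$. Expanding the square shows that $|\nu_z|^2$ is an average of functions of the form $G_1'(\xi)G_2'(\eta)$ of modulus one. By (3) and (2),
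$$\mathbb E\big[\operatorname{corr}_G(a)^2\,\mathbf 1_{\mathcal E}\big]=\sum_{z\in\mathbb F_p^S}\mathbb E\big[|\nu_z|^2\,\mathbf 1[\zeta=z]\big]\le p^{-s}+p^{|S|-2s}\le2p^{-s}.$$
Inequality (2) also gives $\Pr(\mathcal E)\ge p^{|S|}(p^{-s}-p^{-2s})\ge p^{|S|-s}/2$. Dividing proves the lemma. ∎

**Completion of Theorem 3(b).** Choose $\kappa$ so that $\kappa\sqrt k\le|S|/2$ for all $k\ge300$, and let $K\le p^{\kappa\sqrt k}$. Draw rules $a^{(1)},\dots,a^{(K)}$ independently, each conditioned on $\mathcal E$. Since $e^t\le1+2t$ on $[0,1]$, Lemma C.3 gives, for each fixed $G$,
$$\mathbb E\exp\Big(\sum_{j=1}^K\operatorname{corr}_G(a^{(j)})\Big)\le\big(1+4p^{-|S|/2}\big)^K\le e^4 .$$

Round each of the $2kp$ values $g_i(v)$ to the nearest $(7kK)$-th root of unity. This changes $G$ by at most $1/K$ pointwise, and there are at most $(7kK)^{2kp}$ rounded functions. Sum the last display over the rounded functions and fix a sample for which the sum is at most its mean. Then every product function satisfies
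$$\sum_{j=1}^K\operatorname{corr}_G(a^{(j)})\le5+2kp\ln(7kK).$$

Both $x$ and $y$ are linear in $u$. The substitution $u\mapsto w^{-1}u$ therefore gives the same bound with $\chi(wy)$ in place of $\chi(y)$, for every $w\ne0$.

Take the sampled rules as the pool, adding arbitrary rules if repetitions leave fewer than $K$. Apply Lemma C.1 to the distribution that picks $j$ and $u$ uniformly. This yields
$$\mathcal W\ge\frac{K}{8p\,\big(5+2kp\ln(7kK)\big)},$$
as required. ∎
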